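# A Sharp Small-Step Convergence Threshold for Multistage Hybrid Relaxed-Extragradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the hybrid method for a monotone, Lipschitz-continuous variational inequality coupled with $N$ nonexpansive fixed point problems in a Hilbert space. Its extragradient step is replaced by an arbitrary explicit or implicit multistage step, projected at every stage, whose nodes (the row sums of the coefficient matrix) are nonnegative. After redundant stages are merged, a scalar recursion in the weights and nodes yields an index $\chi$. If $\chi<1/2$, the method converges strongly on every solvable problem for small step sizes bounded away from zero. If $\chi>1/2$, it can stay forever at a nonsolution, however small the step. For nonnegative weights this already happens for a skew-symmetric matrix on a polyhedral cone in $\mathbb R^3$. The usual extragradient descent inequality holds for small steps if and only if $\chi<1/2$. At $\chi=1/2$, convergence and failure both occur with the same weights and nodes. The highest classical order of a convergent scheme in this class is two. In contrast, a step with nonnegative coefficients, iterated by itself with a small constant step size, converges weakly under the strictly weaker condition that the weighted mean of its nodes exceeds $1/2$.

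**Key words.** Variational inequality, nonexpansive mapping, extragradient method, hybrid method, projected Runge–Kutta method, Fejér monotonicity, strong convergence, order barrier.

**AMS subject classifications.** 47H09, 47J20, 47J25, 65K15, 65L06

## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, and $P_C$ is the metric projection onto it. The mapping $A:C\to H$ is monotone and $k$-Lipschitz-continuous:
$$\langle Au-Av,u-v\rangle\ge0,\qquad \|Au-Av\|\le k\|u-v\|\qquad(u,v\in C).$$
We write $VI(C,A)$ for the set of $u\in C$ with $\langle Au,v-u\rangle\ge0$ for all $v\in C$. Given nonexpansive mappings $S_1,\dots,S_N:C\to C$ with fixed point sets $F(S_i)$, we seek a point of
$$\Omega=\bigcap_{i=1}^NF(S_i)\cap VI(C,A).$$

Korpelevich's extragradient method [10] passes from $x_n$ to the point $t_n$ given by
$$y_n=P_C(x_n-\lambda_nAx_n),\qquad t_n=P_C(x_n-\lambda_nAy_n).$$
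For $N=1$, Nadezhkina and Takahashi [11] obtained strong convergence by placing this step inside a hybrid scheme of Haugazeau's type (see [1,8]):
$$\begin{cases}x_0=x\in C,\\ z_n=\alpha_nx_n+(1-\alpha_n)S_nt_n,\\ C_n=\{z\in C:\|z_n-z\|\le\|x_n-z\|\},\\ Q_n=\{z\in C:\langle x_n-z,x-x_n\rangle\ge0\},\\ x_{n+1}=P_{C_n\cap Q_n}x.\end{cases}\tag{1.1}$$
Here the mappings $S_i$ are used cyclically, and we always assume $0\le\alpha_n\le\alpha<1$. Ceng, Kien and Wong then allowed both stages to be implicit.

**Theorem 1.1** [4, Theorem 3.1]. Suppose that $\Omega\ne\emptyset$, that $\mu_n\in(0,1]$ tends to $1$, and that $\{\lambda_n\}$ lies in a compact subset of $(0,1/k)$. If
$$\begin{cases}y_n=P_C(x_n-\lambda_n\mu_nAx_n-\lambda_n(1-\mu_n)Ay_n),\\ t_n=P_C(x_n-\lambda_nAy_n-\lambda_n(1-\mu_n)At_n),\end{cases}\tag{1.2}$$
then the sequence $\{x_n\}$ in (1.1) converges strongly to $P_\Omega x$.

This is one choice of coefficients, and it raises the question of which choices work. A *tableau* is a pair $(a,b)\in\mathbb R^{s\times s}\times\mathbb R^s$ whose *weights* $b_i$ have sum $1$ and whose *nodes* $c_i=\sum_ja_{ij}$ are nonnegative. Individual coefficients may have either sign. A tableau defines the step
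$$Y_i=P_C\Big(x-\lambda\sum_{j=1}^sa_{ij}AY_j\Big)\quad(1\le i\le s),\qquad T_\lambda x=P_C\Big(x-\lambda\sum_{j=1}^sb_jAY_j\Big).\tag{1.3}$$
We call the tableau *convergent* if there is $r>0$ such that (1.1), with $t_n=T_{\lambda_n}x_n$, converges strongly to $P_\Omega x$ for all data with $\Omega\neq\emptyset$ and $0<\inf\lambda_n\le\sup\lambda_n\le r/k$. We also ask when (1.3) satisfies the descent inequality
$$\|T_\lambda x-u\|^2\le\|x-u\|^2-\gamma\|x-T_\lambda x\|^2\qquad(x\in C,\ u\in VI(C,A))\tag{1.4}$$
with $\gamma>0$. Estimates of this kind underlie [4,10,11].

Both questions are governed by the following *index* $\chi$. Put $\chi=\infty$ if some weight is negative or if a zero node has positive weight. Otherwise, let $\theta_1<\dots<\theta_m$ be the nodes in $(0,1)$ that have positive weight. Set $\theta_{m+1}=1$ and $w_j=\sum_{c_i\le\theta_j}b_i$, and define
$$E_0=0,\qquad E_j=\max_{\theta_j/\theta_{j+1}\le\xi\le1}\Big\{E_{j-1}\xi^2+\frac{w_j}{\theta_j}\,\xi(1-\xi)\Big\},\qquad\chi=E_m.\tag{1.5}$$

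Theorem 3.1 shows that, once redundant stages are merged, a tableau is convergent if $\chi<1/2$ and is not convergent if $\chi>1/2$. Moreover, the best constant in (1.4) tends to $1-2\chi$ as $\lambda k\to0$. We do not classify convergence at $\chi=1/2$, but we prove that no criterion involving only weights and nodes can do so.

The index arises from having a constraint and a fixed point problem together. For nonnegative coefficients, the simpler condition $\sum b_ic_i>1/2$ gives small-step convergence of (1.1) when $C=H$. It also gives weak convergence of $x_{n+1}=T_\lambda x_n$ for every $C$. Nevertheless, moving any positive fraction of the weight in Korpelevich's second projection from $Ay_n$ to $Ax_n$ produces a tableau that is not convergent.

For $C=H$, (1.3) is a Runge–Kutta step for $\dot x=-Ax$. The closest earlier theory concerns that case. It includes the algebraic stability of Burrage and Butcher [2] and Crouzeix [5], and the work of Ranocha [12] and Ranocha and Ketcheson [13] on stability under a step restriction. Our identity (2.4) is the projected form of the energy identity used there. We know of no earlier classification of the projected steps (1.3).

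## 2. Preliminaries

A point $v\in C$ equals $P_Cz$ exactly when
$$\langle z-v,v-y\rangle\ge0\qquad(y\in C),\tag{2.1}$$
that is, when $z-v$ belongs to the normal cone $N_Cv$. We use three standard facts.

- *Minty's lemma.* A point $u\in C$ lies in $VI(C,A)$ if and only if $\langle Av,v-u\rangle\ge0$ for all $v\in C$. In particular, $VI(C,A)$ is closed and convex.
- *Demiclosedness* [7]. If $S:C\to C$ is nonexpansive, $v_n\rightharpoonup v$ in $C$ and $v_n-Sv_n\to0$, then $v$ belongs to the closed convex set $F(S)$.
- *Opial's lemma.* Suppose that $\lim\|v_n-u\|$ exists for each $u$ in a nonempty set containing all weak cluster points of $\{v_n\}$. Then $\{v_n\}$ converges weakly to a point of that set.

For a tableau put
$$\ell=\max\Big\{1,\max_i\sum_j|a_{ij}|\Big\},\qquad L=16\ell^2+24\ell^3\sum_{c_i>0}\frac{|b_i|}{c_i}.$$
We always assume $\lambda k\ell<1$. The stage equations then have a unique solution, by the contraction principle in $C^s$ with the maximum norm. If $x\in VI(C,A)$, this solution is $Y_i=x$, because $c_i\ge0$. Thus $T_\lambda$ fixes every point of $VI(C,A)$.

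A tableau is *reducible* if $\{1,\dots,s\}$ has a partition into fewer than $s$ classes such that $a$ leaves invariant the space of vectors constant on each class. In that case define, for classes $I,J$,
$$\bar a_{IJ}=\sum_{j\in J}a_{ij}\quad(i\in I),\qquad \bar b_J=\sum_{j\in J}b_j.$$
The stages of this smaller tableau, repeated along the classes, solve (1.3). Hence every tableau can be replaced by an irreducible one with the same $T_\lambda$ and the same total weight at each node.

If $\chi<\infty$, then (1.5) and homogeneity give
$$\chi=\max\Big\{\sum_{j=1}^m\frac{w_j}{\theta_j}\kappa_j(\kappa_{j+1}-\kappa_j):\ \kappa_{m+1}=1,\ \ \frac{\theta_j}{\theta_{j+1}}\kappa_{j+1}\le\kappa_j\le\kappa_{j+1}\Big\}.\tag{2.2}$$

**Lemma 2.1.** Let $v_n\in C$, $v_n\rightharpoonup v$, $\inf\lambda_n>0$ and $y_n=P_C(v_n-\lambda_nAv_n)$. If $v_n-y_n\to0$, then $v\in VI(C,A)$.

**Proof.** For $w\in C$, monotonicity and (2.1) give
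$$\langle Aw,w-y_n\rangle\ge\langle Ay_n,w-y_n\rangle\ge\langle Ay_n-Av_n+\lambda_n^{-1}(v_n-y_n),w-y_n\rangle\to0.$$
Now apply Minty's lemma. □

For $x\in C$, $G\in H$ and $\theta\ge0$, define the *projection arc* $p$ and two scalar functions by
$$p(\theta)=P_C(x-\theta G),\qquad\kappa(\theta)=\|x-p(\theta)\|,\qquad\varphi(\theta)=\langle G,x-p(\theta)\rangle.$$
The monotonicity properties in the next lemma are classical; see [3,6].

**Lemma 2.2.** For $\theta,\eta>0$,
$$\varphi(\eta)-\varphi(\theta)\le\frac{\kappa(\theta)}{\theta}\big(\kappa(\eta)-\kappa(\theta)\big).\tag{2.3}$$
On $(0,\infty)$, the functions $\kappa$ and $\varphi$ are nondecreasing and $\kappa(\theta)/\theta$ is nonincreasing.

**Proof.** By (2.1),
$$\theta\langle G,p(\theta)-p(\eta)\rangle\le\langle x-p(\theta),x-p(\eta)\rangle-\kappa(\theta)^2,$$
which implies (2.3). Adding (2.3) to its version with $\theta$ and $\eta$ exchanged yields
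$$\big(\kappa(\theta)/\theta-\kappa(\eta)/\eta\big)\big(\kappa(\eta)-\kappa(\theta)\big)\ge0.$$
Let $\theta<\eta$. If either factor were negative, the other would be positive, so both are nonnegative. The exchanged version of (2.3) then gives $\varphi(\theta)\le\varphi(\eta)$. □

For a single step (1.3), write
$$g_i=\lambda AY_i,\quad G=\sum_ib_ig_i,\quad t=T_\lambda x,\quad\delta=\|x-t\|,\quad\nu=x-G-t\in N_Ct.$$
Since $\|x-u\|^2-\|t-u\|^2=\delta^2+2\langle\nu+G,t-u\rangle$, we have
$$\|x-u\|^2-\|t-u\|^2=\delta^2+2\sum_ib_i\langle g_i,t-Y_i\rangle+2\langle\nu,t-u\rangle+2\sum_ib_i\langle g_i,Y_i-u\rangle.\tag{2.4}$$
If all $b_i\ge0$ and $u\in VI(C,A)$, the last two terms are nonnegative.

The next lemma replaces the stages by points of the projection arc of $(x,G)$. It uses the following condition, which holds if $\chi<\infty$ or if all coefficients are nonnegative.

**(Z)** All weights are nonnegative, and the $i$th row of $a$ vanishes whenever $b_i>0$ and $c_i=0$.

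**Lemma 2.3.** Assume (Z) and $\varepsilon:=\lambda k\le1/(4\ell)$. Then
$$\|Y_i-x\|\le2\ell\delta,\qquad\|G-\lambda Ax\|\le2\ell\varepsilon\delta,\qquad\|x-P_C(x-\lambda Ax)\|\le\tfrac32\delta,\tag{2.5}$$
and for $u\in VI(C,A)$,
$$\|x-u\|^2-\|t-u\|^2\ge(1-L\varepsilon)\delta^2+2\sum_ib_i\big(\varphi(c_i)-\varphi(1)\big).\tag{2.6}$$

**Proof.** Put $M=\max_i\|Y_i-x\|$ and $e_i=\sum_ja_{ij}(g_j-G)$. Then $\|g_i-G\|\le2\varepsilon M$ and $Y_i=P_C(x-c_iG-e_i)$. Hence
$$\|Y_i-p(c_i)\|\le\|e_i\|\le2\ell\varepsilon M\le M/2.$$
As $p(1)=t$, Lemma 2.2 gives $\kappa(c_i)\le\ell\delta$, and so $M\le2\ell\delta$. It follows that $\|G-\lambda Ax\|\le\varepsilon M\le2\ell\varepsilon\delta\le\delta/2$, which proves (2.5).

Next, decompose
$$\langle g_i,t-Y_i\rangle=\varphi(c_i)-\varphi(1)+\langle g_i-G,t-Y_i\rangle+\langle G,p(c_i)-Y_i\rangle.$$
Because $\sum b_i(g_i-G)=0$,
$$\sum_ib_i\langle g_i-G,t-Y_i\rangle=\sum_ib_i\langle g_i-G,x-Y_i\rangle\ge-8\ell^2\varepsilon\delta^2.$$
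The vector $G$ can be much longer than $\delta$, so for the remaining term we use (2.1) at $Y_i$:
$$c_i\langle G,p(c_i)-Y_i\rangle\ge\langle x-Y_i-e_i,p(c_i)-Y_i\rangle\ge-(3\ell\delta)(4\ell^2\varepsilon\delta).$$
If $b_i>0$ and $c_i=0$, then $Y_i=x=p(0)$ by (Z), and that term vanishes. Substitution in (2.4) gives (2.6). □

We also isolate the standard hybrid argument of [1,4,11].

**Lemma 2.4.** Assume (Z), $\Omega\ne\emptyset$, $\inf\lambda_n>0$ and $\lambda_nk\ell\le1/4$. Suppose that for each $u\in VI(C,A)$:

(P1) $\|T_{\lambda_n}v-u\|\le\|v-u\|$ for all $v\in C$ and all $n$;

(P2) for bounded $\{v_n\}\subset C$, the relation $\|v_n-u\|^2-\|T_{\lambda_n}v_n-u\|^2\to0$ implies $v_n-T_{\lambda_n}v_n\to0$.

Then $\{x_n\}$, $\{t_n\}$ and $\{z_n\}$ in (1.1), with $t_n=T_{\lambda_n}x_n$, converge strongly to $q=P_\Omega x$.

**Proof.** The sets $C_n$ and $Q_n$ are closed and convex. For $u\in\Omega$,
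$$\|x_n-u\|^2-\|z_n-u\|^2\ge(1-\alpha)\big(\|x_n-u\|^2-\|t_n-u\|^2\big)\ge0,\tag{2.7}$$
so $\Omega\subset C_n$. Starting from $Q_0=C$, induction and (2.1) give $\Omega\subset Q_n$. The iteration is therefore well defined.

Since $x_n=P_{Q_n}x$ and $x_{n+1},q\in Q_n$,
$$\|x_n-x\|\le\|q-x\|,\qquad\|x_{n+1}-x_n\|^2\le\|x_{n+1}-x\|^2-\|x_n-x\|^2.$$
Thus $x_{n+1}-x_n\to0$, and $x_{n+1}\in C_n$ gives $z_n-x_n\to0$. By (2.7) and (P2), $x_n-t_n\to0$. From $z_n-x_n=(1-\alpha_n)(S_nt_n-x_n)$ we obtain $S_nx_n-x_n\to0$. Each $S_i$ occurs in any $N$ consecutive steps, so $S_ix_n-x_n\to0$ for every $i$.

By demiclosedness, (2.5) and Lemma 2.1, every weak cluster point lies in $\Omega$. Its distance from $x$ is at most $\|q-x\|$, so it equals $q$. Finally,
$$\|x_n-q\|^2\le2\|x-q\|^2+2\langle x_n-x,x-q\rangle\to0.\qquad\square$$

## 3. Strong Convergence Theorem

**Theorem 3.1.** Let $(a,b)$ be a tableau that is irreducible or has nonnegative weights, and let $\chi$ be its index.

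(i) If $\chi<\infty$ and $\lambda k\ell\le1/4$, then (1.4) holds for all $H$, $C$ and $A$ with $\gamma=1-2\chi-L\lambda k$.

(ii) Let $\gamma$ be a real number with $\gamma>1-2\chi$, and let $\lambda,k>0$ satisfy $\lambda k\ell<1$. Then (1.4) fails for some monotone, $k$-Lipschitz-continuous problem of dimension at most three. If the weights are nonnegative, $C$ can be a polyhedral cone in $\mathbb R^3$ and $A$ a skew-symmetric matrix.

(iii) If $\chi<1/2$, $\Omega\ne\emptyset$, $\inf\lambda_n>0$ and
$$\lambda_nk\le\min\Big\{\frac1{4\ell},\frac{1-2\chi}{2L}\Big\},$$
then $\{x_n\}$, $\{t_n\}$ and $\{z_n\}$ in (1.1), with $t_n=T_{\lambda_n}x_n$, converge strongly to $P_\Omega x$.

(iv) Let $\chi>1/2$, and let $\lambda,k>0$ satisfy $\lambda k\ell<1$. There are a problem as in (ii), a single nonexpansive mapping with $\Omega\ne\emptyset$, and $x\in C\setminus VI(C,A)$ such that (1.1), with $t_n=T_\lambda x_n$, gives $x_n=x$ for all $n$ and every choice of $\{\alpha_n\}$.

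In particular, there is $\gamma>0$ for which (1.4) holds for all problems and all sufficiently small $\lambda k$ if and only if $\chi<1/2$.

**Remark 3.1.** The step (1.2) has the form (1.3) with step size $(2-\mu)\lambda$ and
$$a=\frac1{2-\mu}\begin{pmatrix}0&0&0\\ \mu&1-\mu&0\\0&1&1-\mu\end{pmatrix},\qquad b=\frac{(0,1,1-\mu)}{2-\mu}.$$
Its index is $(1-\mu)/(2-\mu)^2\le1/4$, so it is convergent for every fixed $\mu\in[0,1]$. The general step bound in (iii) is not optimized, and for (1.2) it is smaller than the bound in Theorem 1.1.

**Proof of Theorem 3.1.** The proof has five steps.

**Step 1.** *Statements (i) and (iii) hold.*

By Lemma 2.2, nodes $c_i\ge1$ satisfy $\varphi(c_i)\ge\varphi(1)$. If $\delta>0$, the same lemma shows that the numbers $\kappa_j=\kappa(\theta_j)/\delta$ are feasible in (2.2). Summation by parts and (2.3) give
$$\sum_ib_i\big(\varphi(1)-\varphi(c_i)\big)\le\sum_{j=1}^mw_j\big(\varphi(\theta_{j+1})-\varphi(\theta_j)\big)\le\chi\delta^2.$$
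Together with (2.6), this proves (i), the case $\delta=0$ being trivial. Under the assumptions of (iii), inequality (1.4) holds at every step with $\gamma=(1-2\chi)/2>0$. Lemma 2.4 now applies.

**Step 2.** *If the weights are nonnegative and $\gamma>1-2\chi$, there are a polyhedron $D\subset\mathbb R^2$ containing $0$ and a vector $g\in\mathbb R^2$ whose arc $p(\theta)=P_D(-\theta g)$ satisfies*
$$\kappa(1)^2+2\sum_ib_i\big(\varphi(c_i)-\varphi(1)\big)<\gamma\kappa(1)^2.\tag{3.1}$$

Let $h$ be convex and piecewise linear on $[0,1]$, with $h(0)=0$ and all slopes at most $-1$. Denote by $y(\theta)$ the unique minimizer of $y^2/2+\theta h(y)$ on $[0,1]$. Then $y(0)=0$, and $y(\theta)=1$ for $\theta\ge1$. For $\eta>0$ take
$$D=\{(y,z):0\le y\le1,\ z\ge\eta h(y)\},\qquad g=(0,1/\eta).$$
Fix $\theta>0$. For small $\eta$ we have $p(\theta)=(y,\eta h(y))$, where $y$ minimizes
$$\tfrac12y^2+\theta h(y)+\tfrac12\eta^2h(y)^2.$$
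As $\eta\to0$, it follows that $\kappa(\theta)\to y(\theta)$ and $\varphi(\theta)\to-h(y(\theta))$. These limits also hold for $\theta=0$. Thus $\kappa(1)\to1$, and the left side of (3.1) tends to
$$1-2\sum_ib_i\big(h(y(c_i))-h(1)\big).\tag{3.2}$$
It remains to choose $h$ so that (3.2) is less than $\gamma$.

Suppose first that the zero nodes have total weight $\beta>0$. Take $h(y)=-Ky$. For large $K$ we have $y(c_i)=1$ at every positive node, and (3.2) equals $1-2\beta K<\gamma$.

Otherwise $\chi<\infty$. Choose a maximizer $(\kappa_j)$ in (2.2). Give $h$ the slope $-\kappa_1/\theta_1$ on $[0,\kappa_1]$ and the slope $-\kappa_j/\theta_j$ on $[\kappa_j,\kappa_{j+1}]$ for $1\le j\le m$. The constraints in (2.2) make these slopes nondecreasing and at most $-1$. Moreover, $-\kappa_j/\theta_j$ is a subgradient of $h$ at $\kappa_j$, even if some intervals are degenerate. Hence $y(\theta_j)=\kappa_j$. Since
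$$h(\kappa_j)-h(1)=\sum_{l=j}^m\frac{\kappa_l}{\theta_l}(\kappa_{l+1}-\kappa_l),$$
the value of (3.2) is $1-2\chi<\gamma$.

**Step 3.** *Statement (ii) holds for nonnegative weights.*

Fix $D$ and $g$ from Step 2. Write $D=\{y:\langle v_l,y\rangle\le\beta_l\text{ for all }l\}$, with finitely many inequalities and $\beta_l\ge0$. For $R>0$ define, in $\mathbb R^2\times\mathbb R$,
$$C=\{(y,z):\langle v_l,y\rangle\le\beta_lz/R\text{ for all }l\},\qquad\lambda A(y,z)=\frac1R\big(zg,-\langle g,y\rangle\big).$$
The set $C$ is a polyhedral cone. The operator $A$ is skew-symmetric, and its norm is at most $k$ for large $R$. Take $x=(0,R)\in C$ and $u=0\in VI(C,A)$.

Projection onto a cone gives $\langle\nu,t\rangle=0$, and skew-symmetry gives $\langle g_i,Y_i\rangle=0$. So (2.4) becomes
$$\|x\|^2-\|t\|^2=\|x-t\|^2+2\sum_ib_i\langle g_i,t-Y_i\rangle.\tag{3.3}$$

Now let $R\to\infty$. Cluster points of bounded selections from $C-x$ lie in $D\times\mathbb R$. Conversely, each $(y,\zeta)\in D\times\mathbb R$ is the limit of the points $((1+\zeta/R)y,\zeta)$, which lie in $C-x$ for large $R$. Therefore $P_{C-x}\to P_{D\times\mathbb R}$ pointwise.

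We have $\lambda Ax=(g,0)$, and $M=\max\|Y_i-x\|$ satisfies $M\le\ell\|g\|(1+M/R)$. Thus $M$ stays bounded and $g_i\to(g,0)$. Because projections are nonexpansive,
$$Y_i-x\to(p(c_i),0),\qquad t-x\to(p(1),0).$$
The right side of (3.3) therefore tends to the left side of (3.1), while $\|x-t\|\to\kappa(1)$. Hence (1.4) fails for large $R$.

**Step 4.** *Statement (ii) holds for an irreducible tableau with a negative weight $b_i$.*

By rescaling $A$, assume $\lambda=1$. We first separate the stages, an idea used for $B$-stability by Hundsdorfer and Spijker [9].

Fix $0<\sigma<k/2$ and put $\tilde a=(I+\sigma a)^{-1}a$. Since $a=(I-\sigma\tilde a)^{-1}\tilde a$, the two matrices have the same invariant subspaces. Consider the vectors $z\in\mathbb R^s$ such that, for every pair $j,l$, either
$$|z_j-z_l|<\tfrac\sigma2|(\tilde az)_j-(\tilde az)_l|$$
or both differences vanish. The zero vector is one of them. Choose one for which $\tilde az$ has as many distinct entries as possible.

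All $s$ entries are then distinct. Otherwise, partition the indices according to these entries. Irreducibility supplies a vector $w$ that is constant on the classes while $\tilde aw$ is not. For small $\eta>0$, the vector $z+\eta w$ retains the stated property and produces more distinct entries, a contradiction.

Put $y=-\tilde az$. Linear interpolation gives a $(\sigma/2)$-Lipschitz function $\psi$ on $\mathbb R$ with $\psi(y_j)=z_j$. The function $v(\xi)=\sigma\xi+\psi(\xi)$ has slopes in $[\sigma/2,3\sigma/2]$, so it has a zero $\xi^*$. It also satisfies $y_j=-\sum_la_{jl}v(y_l)$.

Choose a Lipschitz function $f$, with constant $K$, such that $f(y_i)=1$ and $f(y_j)=-1$ for $j\ne i$. On $C=\mathbb R^2$ set
$$A(\xi,\zeta)=\big(v(\xi),\eta\rho(\xi,\zeta)\big),\qquad\rho(\xi,\zeta)=\max\{\zeta+f(\xi),0\}.$$
If $\Delta$ denotes the difference between values at two points, then
$$\Delta\rho\,\Delta\zeta\ge(\Delta\rho)^2-|\Delta\rho||\Delta f|\ge-\tfrac14K^2(\Delta\xi)^2.$$
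Hence $A$ is monotone and $k$-Lipschitz-continuous for small $\eta>0$.

At $x=0$ the stages are $(y_j,\zeta_j)$, with $\max|\zeta_j|\le\ell\eta(1+\max|\zeta_j|)$. So $|\zeta_j|<1$ for small $\eta$, and the second coordinate of $t$ is
$$t^{(2)}=-b_i\eta(1+\zeta_i)>0.$$
For large $R$, the point $u=(\xi^*,-R)$ is a zero of $A$, and
$$\|t-u\|^2-\|x-u\|^2=2Rt^{(2)}+O(1)\to\infty.$$
As $x$ and $t$ do not depend on $R$, inequality (1.4) fails for every real $\gamma$.

**Step 5.** *If $u\in VI(C,A)$, $t=T_\lambda x\ne x$ and $\|t-u\|\ge\|x-u\|$, then a nonexpansive mapping fixing $u$ makes (1.1) stationary at $x$.*

Here $t\ne u$, and we may define
$$Sv=u+P_{[0,1]}\Big(\frac{\langle v-u,t-u\rangle}{\|t-u\|^2}\Big)(x-u).$$
This mapping is nonexpansive, takes values in $[u,x]\subset C$, and satisfies $Su=u$ and $St=x$. With $N=1$ we get $u\in\Omega$, $z_0=x$, $C_0=Q_0=C$ and $x_1=x$. The same happens at every step. Also $x\notin VI(C,A)$, because $T_\lambda x\ne x$.

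If $\chi>1/2$, statement (ii) with $\gamma=0$ provides such $x$ and $u$. This proves (iv). □

## 4. Weak Convergence Theorem

The mapping in Step 5 keeps returning the iteration to an unfavorable point. When $T_\lambda$ is iterated by itself, the losses at such points can be controlled by telescoping, and the threshold changes.

**Theorem 4.1.** Let a tableau satisfy (Z), and put $\bar c=\sum b_ic_i$.

(i) If $\bar c>1/2$, there is $r>0$, depending only on the tableau, such that $x_{n+1}=T_\lambda x_n$ converges weakly to a point of $VI(C,A)$ whenever this set is nonempty, $x_0\in C$ and $0<\lambda k\le r$.

(ii) If $\bar c<1/2$, then for every sufficiently small $\lambda k>0$ the iteration has unbounded orbits for a skew-symmetric matrix on $C=\mathbb R^2$.

**Proof.** For (ii), identify $\mathbb R^2$ with $\mathbb C$ and take $Az=ikz$. With $\varepsilon=\lambda k$, the step is multiplication by $1-i\varepsilon-\bar c\varepsilon^2+O(\varepsilon^3)$. Its squared modulus is $1+(1-2\bar c)\varepsilon^2+O(\varepsilon^3)>1$.

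For (i), assume $\varepsilon\ell\le1/4$ and fix an integer $J\ge\ell$. The letter $K$ denotes constants depending only on the tableau. Write
$$x_{n+1}=P_C(x_n-G_n),\quad d_n=x_n-x_{n+1},\quad\delta_n=\|d_n\|,\quad\nu_n=d_n-G_n\in N_Cx_{n+1}.$$
For $n\ge1$ put
$$\omega_n=\|d_n-d_{n-1}\|+\|G_n-G_{n-1}\|,\qquad W_n=\omega_n+\dots+\omega_{n+J}.$$

**Step 1.** *For every $M\ge1$,*
$$\sum_{n=1}^MW_n^2\le K\delta_0^2+K\varepsilon\sum_{n=0}^M\delta_n^2.\tag{4.1}$$

By (2.5), $\|G_n-G_{n-1}\|\le2\ell\varepsilon\delta_n+3\ell\varepsilon\delta_{n-1}$. Nonexpansiveness of $P_C$ gives $\delta_n\le\delta_{n-1}+\|G_n-G_{n-1}\|$. Hence
$$\delta_n\le4\delta_{n-1},\qquad\|G_n-G_{n-1}\|\le11\ell\varepsilon\delta_{n-1}.$$
Monotonicity of the normal cone gives $\langle\nu_n-\nu_{n-1},d_n\rangle\le0$, that is,
$$\|d_n-d_{n-1}\|^2\le\delta_{n-1}^2-\delta_n^2+2\langle G_n-G_{n-1},d_n\rangle.$$
Therefore $\omega_n^2\le2(\delta_{n-1}^2-\delta_n^2)+K\varepsilon\delta_{n-1}^2$. Summing up to $M+J$ and using $\delta_{M+j}\le4^j\delta_M$ proves (4.1).

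**Step 2.** *For $n\ge1$ and $0\le\theta\le J$, the arc of $(x_n,G_n)$ satisfies*
$$\varphi(\theta)-\varphi(1)\ge(\theta-1)\delta_n^2-4J\delta_nW_n.\tag{4.2}$$

First let $0<\theta\le1$. We have $x_n=P_C(x_n+\theta\nu_{n-1})$ and $\|G_n+\nu_{n-1}\|\le\delta_n+\omega_n$. Thus $\kappa(\theta)\le\theta(\delta_n+\omega_n)$. Lemma 2.2 gives $\theta\delta_n\le\kappa(\theta)\le\delta_n$, and (2.3) yields
$$\varphi(1)-\varphi(\theta)\le(1-\theta)\delta_n(\delta_n+\omega_n).$$
This also holds at $\theta=0$ by continuity, and it implies (4.2).

Now let $1\le\theta\le J$. We have $x_{n+J}=P_C(x_{n+J}+J\nu_{n+J-1})$ and
$$(x_n-JG_n)-(x_{n+J}+J\nu_{n+J-1})=\sum_{j=0}^{J-1}(d_{n+j}-d_{n+J-1})+J(G_{n+J-1}-G_n).$$
Hence $\|p(J)-x_{n+J}\|\le JW_n$. Since also $\|x_n-x_{n+J}-Jd_n\|\le JW_n$, we obtain $\kappa(J)\ge J(\delta_n-2W_n)$. By Lemma 2.2, $\kappa(\theta)=\theta(\delta_n-\eta)$ for some $\eta\in[0,2W_n]$. Then (2.3) gives
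$$\varphi(\theta)-\varphi(1)\ge(\delta_n-\eta)\big((\theta-1)\delta_n-\theta\eta\big)\ge(\theta-1)\delta_n^2-2J\delta_n\eta,$$
which proves (4.2).

**Step 3.** *The sequence converges weakly.*

Let $u\in VI(C,A)$ and $\beta=2\bar c-1>0$. By (2.6), (4.2) and Young's inequality,
$$\|x_n-u\|^2-\|x_{n+1}-u\|^2\ge(\beta/2-L\varepsilon)\delta_n^2-KW_n^2\qquad(n\ge1).\tag{4.3}$$
Summing and applying (4.1), we find
$$(\beta/2-K\varepsilon)\sum_{n=0}^M\delta_n^2\le\|x_1-u\|^2+K\delta_0^2.$$
For $\varepsilon$ below a bound depending only on the tableau, it follows that $\sum\delta_n^2<\infty$ and $\sum W_n^2<\infty$. By (4.3), $\lim\|x_n-u\|$ exists. By (2.5) and Lemma 2.1, all weak cluster points lie in $VI(C,A)$. Opial's lemma finishes the proof. □

## 5. Applications

We first show that the condition $\bar c>1/2$ also suffices for the hybrid method when there is no constraint.

**Theorem 5.1.** Assume (Z), $\bar c>1/2$, $C=H$ and $\Omega\ne\emptyset$. If $\inf\lambda_n>0$ and $\lambda_nk\le\min\{1/(4\ell),(2\bar c-1)/(2L)\}$, then (1.1), with $t_n=T_{\lambda_n}x_n$, converges strongly to $P_\Omega x$.

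**Proof.** Here $\varphi(\theta)=\theta\delta^2$. So (2.6) gives (1.4) with $\gamma=\bar c-1/2$, and Lemma 2.4 applies. □

An explicit family separates the two thresholds.

**Theorem 5.2.** Let $0\le\theta\le1/2$ and $0<\beta<1/2$, and consider the step
$$y=P_C(x-\theta\lambda Ax),\quad y'=P_C(x-\lambda Ax),\quad T_\lambda x=P_C\big(x-\lambda\beta Ay-\lambda(1-\beta)Ay'\big).$$
The conclusions of Theorems 4.1(i) and 5.1 hold for all these parameters. However, the tableau is convergent if $\beta<2\theta$ and is not convergent if $\beta>2\theta$.

**Proof.** All coefficients are nonnegative, and $\bar c\ge1-\beta>1/2$. Formula (1.5) gives $\chi=\beta/(4\theta)$ for $\theta>0$, while $\chi=\infty$ for $\theta=0$. Apply Theorem 3.1. □

Recall that a tableau has classical order at least two when $\sum b_ic_i=1/2$. Order three requires, in addition, $\sum b_ic_i^2=1/3$.

**Theorem 5.3.** The highest classical order of a convergent tableau, with nonnegative nodes as throughout, is two. The two second-order tableaux with weights $b=(1/2,1/2)$ and matrices
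$$a=\begin{pmatrix}2/5&0\\1/5&2/5\end{pmatrix},\qquad a'=\begin{pmatrix}1/4&3/20\\7/20&1/4\end{pmatrix}$$
have the same nodes and have index $1/2$. The first is convergent and the second is not.

**Proof.** *The upper bound.* Replace a convergent tableau by an irreducible one. This preserves the sums $\sum b_ic_i^j$, and Theorem 3.1 gives $\chi\le1/2$. For $0<\tau\le1$, the choice $\kappa_j=\min\{\theta_j,\tau\}/\tau$ in (2.2) yields
$$\sum_ib_i(\tau-c_i)_+\le\chi\tau^2\le\tau^2/2.$$
If $\sum b_ic_i=1/2$, it follows that
$$\sum_ib_i(c_i-\tau)_+\le(1-\tau)^2/2.$$
Taking $\tau=1$ shows that no node above $1$ has positive weight. The left side is piecewise linear, so the two sides cannot agree on all of $[0,1]$. Integration gives $\sum b_ic_i^2<1/3$, which excludes order three.

*The two examples.* Both have nodes $2/5$ and $3/5$, and (1.5) gives $E_1=5/18$ and $E_2=1/2$.

For $a'$ we have $b_ia'_{ij}+b_ja'_{ji}=b_ib_j$ for all $i,j$. Take $C=\mathbb C$, $Az=ikz$ and $u=0$. Then (2.4) reads
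$$\|x\|^2-\|t\|^2=\sum_{i,j}(b_ia'_{ij}+b_ja'_{ji}-b_ib_j)\langle g_i,g_j\rangle=0.$$
For $x\ne0$ and $\lambda k\le1/4$, (2.5) shows that $t\ne x$. By Step 5 in the proof of Theorem 3.1, this tableau is not convergent.

For $a$ we verify (P1) and (P2) when $\lambda k\le1/4$. Put
$$\tau=t-x,\quad y_i=Y_i-x,\quad e_i=y_i-c_i\tau,\quad\nu_i=-y_i-\sum_ja_{ij}g_j\in N_CY_i.$$
Solving for the $g_i$ gives
$$g_1=-\tfrac52(y_1+\nu_1),\qquad g_2=\tfrac54(y_1+\nu_1)-\tfrac52(y_2+\nu_2),$$
and hence
$$\nu=\tfrac58(\nu_1+e_1)+\tfrac54(\nu_2+e_2).\tag{5.1}$$
For $u\in VI(C,A)$, substitution in (2.4) yields
$$\begin{aligned}\|x-u\|^2-\|t-u\|^2={}&\Big[\tfrac52\|e_1\|^2-\tfrac54\langle e_1,e_2\rangle+\tfrac52\|e_2\|^2\Big]\\&+\tfrac54\langle\nu_1,Y_1-t\rangle+\tfrac54\langle\nu_1,Y_1-Y_2\rangle+\tfrac52\langle\nu_2,Y_2-t\rangle\\&+2\langle\nu,t-u\rangle+\langle g_1,Y_1-u\rangle+\langle g_2,Y_2-u\rangle.\end{aligned}$$
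The bracket is positive definite in $(e_1,e_2)$, and every other term is nonnegative. This proves (P1).

Suppose that the left side tends to zero along a bounded sequence of points $x$. Then each term on the right tends to zero, and $t$ and $Y_i$ stay bounded by (P1) and (2.5). Pairing (5.1) with $t-u$ gives
$$\tfrac58\langle\nu_1,Y_1-u\rangle+\tfrac54\langle\nu_2,Y_2-u\rangle\to0.$$
Both summands are nonnegative, so $\langle\nu_1,Y_1-u\rangle\to0$. Together with $\langle g_1,Y_1-u\rangle\to0$, this implies $\langle y_1,Y_1-u\rangle\to0$. Since $e_1\to0$,
$$\langle\tau,x-u\rangle+\tfrac25\|\tau\|^2\to0.$$
Our assumption says that $2\langle\tau,x-u\rangle+\|\tau\|^2\to0$. Comparing the two limits gives $\tau\to0$, which is (P2). Lemma 2.4 shows that the tableau is convergent. □
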